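# A Short Proof of Semiparametric Optimality With Nonignorable Nonresponse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data missing not at random under a parametric response model, Morikawa and Kim proposed two adaptive estimators, one based on a working model and one on kernel regression. We give a short, self-contained proof of their optimality. The efficiency bound follows from two conditional moments of the weighting residual. The kernel regression is centred at the ratio of its expected numerator and denominator, after which elementary moment bounds suffice. No bias expansion, uniform convergence rate or higher-order kernel is used, and the bandwidth need only satisfy $h\to0$ and $nh^{2d}\to\infty$. The kernel theorem is false under the originally listed conditions alone. We add two conditions and prove that neither can be dropped.

## 1. Introduction

Nonresponse is nonignorable when the chance of observing an outcome depends on the outcome, even given the covariates. A common approach models this chance parametrically and leaves the distribution of the data unspecified. Chang and Kott [4] estimated such a model by calibration. Rotnitzky and Robins [14] developed a general efficiency theory for it.

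Morikawa and Kim [9], hereafter MK, proposed two estimators that need only a regression among respondents. Their main result is that the first is asymptotically normal under any working model and efficient under a correct one, and that the second, a kernel version, is efficient without a working model. Their proof takes the efficient score from an operator equation in [14] and the kernel expansion from Morikawa, Kim and Kano [10].

Ai, Linton and Zhang [2] recovered the bound from a theorem of Ai and Chen [1] and attained it with a different estimator. Chen, Syrgkanis and Austern [5] treated stable first steps for moments linear in the parameter, assuming an $o_p(n^{-1/4})$ rate. Lee, Morikawa and Kim [8] used cross-fitting and rate conditions in a related model. We know of no other proof for the kernel estimator of MK.

In this paper we prove the bound and both theorems directly. The main idea is to avoid the smoothing bias altogether. The regression estimate is multiplied by a residual with conditional mean zero, so we are free to centre it at a convenient nonrandom function. The right centre makes its linear part an exactly degenerate U-statistic.

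The ingredients have precedents. Robinson [12] and Newey [11] showed that nonparametric weights or instruments multiplying such a residual cost no efficiency. Rothe and Firpo [13] used a similar structure to weaken bandwidth conditions for doubly robust estimators. Cattaneo and Jansson [3] expanded around the mean of a kernel estimator and studied the errors of order $1/(nh^d)$. The U-statistic calculation goes back to Hoeffding [7], and our tangent space argument is of the textbook kind [15, 16]. Our contribution is to reduce the theorem of MK to these elementary steps and to repair its hypotheses.

We refer to the arXiv text of MK, whose conditions are labelled (I1)–(I3) and (C1)–(C13). Lemma 4.1 and Theorems 5.1 and 5.2 keep the numbers they have there. Our conditions (R1)–(R7) are listed in Appendix A, and the proofs are in Appendix B.

## 2. Basic setup

Let $Z=(X,Y)$ with $X\in\mathbb R^d$, and let $R$ be the response indicator. We observe $n$ independent copies of $W=(X,R,RY)$. The model is
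$$P(R=1\mid Z)=\pi(Z;\phi_0),\qquad E\{U(Z;\theta_0)\}=0,$$
where $U$ and $\theta$ have the same dimension. Put $\xi=(\phi,\theta)$.

A dot denotes a derivative in the parameter, and an omitted parameter is the true one unless stated otherwise. We write $\mathbb P_n$ for the sample mean, $C$ for constants free of $n$, and "w.h.p." for "with probability tending to one". Define
$$\rho=1-\frac R\pi,\quad O=\frac{1-\pi}{\pi},\quad w=\frac O\pi,\quad s=-\frac{\dot\pi}{1-\pi},\quad a=\binom sU,\quad u=\binom 0U .$$
Then $\partial_\phi\rho=-Rws$, the score of the response model is $\rho s$, and at the true parameter
$$E(\rho\mid Z)=0,\qquad E(\rho^2\mid Z)=E(Rw\mid Z)=O. \tag{2.1}$$

Any function $b(x;\xi)$ with blocks $b_1,b_2$ gives an observable estimating function
$$S_b(\xi)=u+\rho\,(b-u)=\binom{\rho\, b_1}{RU/\pi+\rho\, b_2}.$$
In its derivative, $\dot b$ is multiplied by $\rho$. Conditioning on $Z$ therefore gives $ES_b=0$ and
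$$H_b:=E\dot S_b=\Big(-E\{O(b-u)s^{\mathsf T}\},\ E\,\partial_\theta u\Big)=\begin{pmatrix}\kappa_2&0\\ \kappa_1&\tau\end{pmatrix}, \tag{2.2}$$
where $\kappa_2=E(b_1\dot\pi^{\mathsf T}/\pi)$, $\kappa_1=E\{(b_2-U)\dot\pi^{\mathsf T}/\pi\}$ and $\tau=E\,\partial_\theta U$.

The choice of MK is $b=m$, where
$$m(x;\xi)=\frac{E\{w(Z;\phi)a(Z;\xi)\mid X=x,R=1\}}{E\{w(Z;\phi)\mid X=x,R=1\}}. \tag{2.3}$$
Write $S=S_m$ and $H=H_m$. By (2.1),
$$E\{O(m-a)\mid X\}=0. \tag{2.4}$$
Both adaptive estimators solve $\mathbb P_nS_b(\xi)=0$ with $b$ an estimate of $m$.

## 3. Identification

Since $\rho(\phi)-\rho(\phi_0)=R\{O(\phi_0)-O(\phi)\}$, we have
$$E\{\rho(\phi)\mid X\}=P(R=1\mid X)\,E\{O(\phi_0)-O(\phi)\mid X,R=1\}.$$
By condition (I3) of MK, this vanishes almost surely only at $\phi_0$, so $\phi_0$ is identified.

The estimating equation may still have other roots, as in Domínguez and Lobato [6]. For example, let $X$ be uniform on $[-1,1]$ and $U=x-\theta$. Let $\pi=\frac12+\epsilon(\phi+x\phi^2)$, with $|\phi|\le4$, $\phi_0=3$ and $\epsilon$ small. Then (I1)–(I3) hold. Since $a$ is free of $y$, both estimators of $\phi$ solve $\mathbb P_n(\rho s)(\phi)=0$. The limit
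$$E(\rho s)(\phi)=4\epsilon^2(3-\phi)\{1+2\phi(\phi+3)/3\}+o(\epsilon^2)$$
changes sign between $-3/2$ and $0$, so w.h.p. there is a spurious root.

Call $\hat\xi$ a *consistent root* if it solves the equation w.h.p. and $\hat\xi\to_p\xi_0$. We prove that one exists and that every such root has the stated limit law. When the solution is unique, as the wording of MK presumes, this proves consistency and asymptotic normality of that solution. See also Remark 5.2.

## 4. Efficiency Bound

**Lemma 4.1.** *Under (R1)–(R3) with $b=m$, the efficient influence function for $\xi$ is $-H^{-1}S$. The semiparametric efficiency bound is*
$$V=H^{-1}E(SS^{\mathsf T})H^{-\mathsf T}.$$

**Remark 4.1.** This agrees with the variance in Theorem 5.1 of MK. Their Lemma 4.1 abbreviates the bound to $\{E(SS^{\mathsf T})\}^{-1}$. That expression cannot be right for $\theta$, since it changes when $U$ is multiplied by a constant.

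## 5. Adaptive Estimators

For the first estimator, let $f_1(y\mid x;\gamma)$ be a working model for the respondents. Let $\hat\gamma$ be its maximum likelihood estimator, with probability limit $\gamma^*$, and let $m_\gamma$ be (2.3) computed under this model.

**Theorem 5.1.** *Assume (R1), (R2) and (R4) with $b=m_{\gamma^*}$. Whether or not the working model is correct, $\mathbb P_nS_{m_{\hat\gamma}}(\xi)=0$ has a consistent root, and every consistent root satisfies*
$$\sqrt n(\hat\xi-\xi_0)=-H_b^{-1}\sqrt n\,\mathbb P_nS_b+o_p(1)\ \rightsquigarrow\ N\{0,\,H_b^{-1}E(S_bS_b^{\mathsf T})H_b^{-\mathsf T}\}.$$
*In particular, $\hat\theta$ has asymptotic variance $\operatorname{var}\{\tau^{-1}(S_{b,2}-\kappa_1\kappa_2^{-1}S_{b,1})\}$, where $S_{b,1},S_{b,2}$ are the blocks of $S_b$. If the working model is correct and (R3) holds, $\hat\xi$ attains the efficiency bound.*

For the second estimator, let $f$ be the density of $X$, let $\mathcal X$ be its support, and put $K_h(t)=h^{-d}K(t/h)$. For a function $g(x,y)$, define its kernel average, the mean of that average, and its target by
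$$\hat g(x)=\frac1n\sum_{j=1}^nK_h(x-X_j)R_j\,g(x,Y_j),\qquad \bar g(x)=E\hat g(x),\qquad g^\circ(x)=f(x)E\{Rg(x,Y)\mid X=x\}.$$
Thus $m=(wa)^\circ/w^\circ$. The Nadaraya–Watson estimate used by MK is $\hat m:=\widehat{wa}/\hat w$. It is recomputed at each $\xi$ from the whole sample.

**Theorem 5.2.** *Assume (R1)–(R3) with $b=m$, and (R5)–(R7). Then $\mathbb P_nS_{\hat m}(\xi)=0$ has a consistent root, and every consistent root satisfies*
$$\sqrt n(\hat\xi-\xi_0)=-H^{-1}\sqrt n\,\mathbb P_nS+o_p(1)\ \rightsquigarrow\ N(0,V).$$
*Hence $\hat\xi$ attains the semiparametric efficiency bound.*

Two of these conditions go beyond the list in MK. Condition (R6) extends their fourth-moment condition to the pairs $(X_i,Y_j)$ and the parameter values at which the estimator evaluates $w$ and $a$, and to first derivatives. Condition (R7) makes their positivity condition uniform.

**Proposition 5.1.** *For each of (R6) and (R7), there is a model that satisfies (I1)–(I3) and (C1)–(C13) of MK and all other conditions of Theorem 5.2, but in which the kernel equation has no $\sqrt n$-consistent root.*

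**Remark 5.1.** In other respects Theorem 5.2 assumes less than MK. It needs no derivatives in $x$, no continuity of $f$ or of the respondents' outcome law, and no vanishing moments of $K$. Their requirement $\sqrt n\,h^{2r}\to0$, with $r$ the order of the kernel, is dropped. In particular, a Gaussian kernel is allowed in every dimension.

**Remark 5.2.** Suppose that $\xi_0$ is the only zero of $ES_b(\xi)$ in the parameter set $\Xi$. Suppose also, as in (C6) of MK, that $S_b$ is continuous in all its parameters with an integrable envelope. Then *every* sequence of roots in Theorem 5.1 is consistent. The same holds in Theorem 5.2 if (R6) holds with $B\supset\Xi$ and (R7) holds uniformly in $\phi$.

## 6. Discussion

The proofs rest on (2.1). Its second identity determines the optimal $b$, and its first removes the effect of estimating $b$.

The efficiency bound and Theorem 5.1 are obtained in the generality of MK. Theorem 5.2 cannot be proved under their literal conditions, and we have proved a corrected version. Condition (R7) forces $\mathcal X$ to have finite volume, so this version does not cover normal covariates. Our counterexample to dropping (R7) has heavy tails, and we make no claim about light-tailed unbounded designs.

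## Appendix A: Regularity conditions

**(R1)** The parameter $\xi_0$ is identified and interior to the compact set $\Xi$. Also $0<\pi<1$, and $\pi$ and $U$ are continuously differentiable in $\xi$.

**(R2)** Near $\xi_0$, $b$ is almost surely continuously differentiable and the derivative of $S_b$ has an integrable envelope. For $b=m_{\gamma^*}$, this holds jointly in $(\xi,\gamma)$ near $(\xi_0,\gamma^*)$. Moreover, $E|S_b|^2<\infty$ and $H_b$ is nonsingular.

**(R3)** The response model is differentiable in quadratic mean at $\phi_0$, with score $\rho s$.

**(R4)** $\hat\gamma-\gamma^*=O_p(n^{-1/2})$.

**(R5)** $X$ has a Lebesgue density. The kernel $K$ is bounded and integrable with $\int K=1$. The bandwidth satisfies $h\to0$ and $nh^{2d}\to\infty$.

**(R6)** Put $F=(w,wa)$ and $J=(F,\dot F)$. There are a convex neighbourhood $B$ of $\xi_0$ and a function $M(y)\ge1$ such that $J(x,y;\xi)$ is continuous in $(x,\xi)\in\mathcal X\times B$, $|J|\le M(y)$ there, and
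$$E\{RM(Y)^4\}<\infty,\qquad \sup_x f(x)E\{RM(Y)^4\mid X=x\}<\infty.$$

**(R7)** For some $c_0>0$ and all large $n$, $\bar w(x;\phi_0)\ge c_0$ on $\mathcal X$.

Conditions (R1)–(R3) restate the identification conditions, (C1), (C2) and (C4)–(C8) of MK. They make explicit the interior parameter, finite variance and regular response model that a normal limit and an efficiency bound presuppose. Condition (R5) is implied by their (C10) and (C13).

Condition (R4) is all we need from their (C3). That condition makes $\hat\gamma$ consistent, by the uniform law of large numbers. Lemma B.1 then gives the rate, provided the working score has finite variance and a nonsingular expected derivative. The proof in MK uses both.

To illustrate the two added conditions, let $\mathcal X$ be compact and $f$ bounded.

- For the linear logistic model $O=\exp(\phi_{\rm c}+\phi_{\rm x}^{\mathsf T}x+\phi_{\rm y}y)$ with $\phi_{\rm y}\neq0$ and $U=y-\theta$, condition (C12) of MK with any exponent $v>4$ already implies (R6). Take $M(y)=C(1+e^{v\phi_{\rm y}y/2})$ and $B$ small.
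- If $f(x')E\{Rw(x,Y)\mid X=x'\}$ is continuous and positive on $\mathcal X^2$, then $\bar w(x)=w^\circ(x)\int_{\mathcal X}K_h(x-x')\,dx'+o(1)$ uniformly. So (R7) holds when this integral is bounded below by a positive constant, for example with convex $\mathcal X$ and Gaussian $K$.

## Appendix B: Proofs of the technical results

We use two general facts [16, Chapter 25].

1. If a path of laws of $(Z,R)$ is differentiable in quadratic mean with score $\sigma$, so is the induced path for $W$, with score $E(\sigma\mid W)$.
2. Suppose the scores form a linear space whose closure contains the components of $\varphi$, and $E(\varphi\sigma)=\xi'(0)$ along each path. Then $\varphi$ is the efficient influence function. Every regular estimator has limit law $N(0,E\varphi\varphi^{\mathsf T})$ convolved with some law, and an estimator with influence function $\varphi$ is regular.

*Proof of Lemma 4.1.* Take a bounded $\ell(Z)$ with mean zero and a vector $c$. Give $Z$ the law $(1+t\ell)\,dP$, and give the response model the parameter $\phi_0+tc$. The observed score is $\sigma=E(\ell+\rho s^{\mathsf T}c\mid W)$. Bounded functions are dense in $L^2$, so these scores are dense in the tangent space.

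At $\phi_0$, the function $\partial_\theta u=E(\partial_\theta S\mid Z)$ has an integrable envelope near $\theta_0$. The implicit function theorem therefore gives $\xi'(0)=(c,-\tau^{-1}E(U\ell))$. By (2.1) and (2.2),
$$E(S\sigma)=E(u\ell)+E\{O(m-u)s^{\mathsf T}\}c=-H\xi'(0).$$

It remains to show that $S$ lies in the tangent space. Let $G=RG_1(Z)+(1-R)G_0(X)$ be square integrable, centred, and orthogonal to every $\sigma$. Taking $c=0$ gives $E(G\mid Z)=0$, that is, $G=\rho\,G_0(X)$. Taking $\ell=0$ gives $E(G\rho s)=0$. By (2.1) and (2.4),
$$E(GS\mid X)=G_0E\{O(m-u)\mid X\}=G_0E\{O(a-u)\mid X\}=E\Big\{G\rho\binom s0\,\Big|\,X\Big\}.$$
Hence $E(GS)=0$ for every such $G$, as required. ∎

From now on, $B_n$ is the closed ball about $\xi_0$ whose radius $\delta_n$ is an arbitrary positive sequence tending to zero. The next lemma is standard.

**Lemma B.1.** *Let $A$ be nonsingular and $\Psi_n(\xi_0)=O_p(n^{-1/2})$. Suppose that, for every such sequence $B_n$, the random map $\Psi_n$ is w.h.p. continuously differentiable on $B_n$ and $\sup_{B_n}|\dot\Psi_n-A|=o_p(1)$. Then $\Psi_n$ has a consistent root, and every consistent root satisfies $\hat\xi-\xi_0=-A^{-1}\Psi_n(\xi_0)+o_p(n^{-1/2})$.*

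*Proof.* Take $\delta_n=n^{-1/4}$. W.h.p. the map $\xi\mapsto\xi-A^{-1}\Psi_n(\xi)$ is $\frac12$-Lipschitz on $B_n$ and moves $\xi_0$ by at most $\delta_n/2$. It then has a fixed point in $B_n$, which is a root.

Given any consistent root, choose $\delta_n$ so that $\hat\xi\in B_n$ w.h.p. Integrating $\dot\Psi_n$ from $\xi_0$ to $\hat\xi$ gives $0=\Psi_n(\xi_0)+\{A+o_p(1)\}(\hat\xi-\xi_0)$. ∎

*Proof of Theorem 5.1.* Let $D$ be the derivative of $S_{m_\gamma}(\xi)$ in $(\xi,\gamma)$. Its $\gamma$-block is $\rho\,\partial_\gamma m_\gamma$, so $ED(\xi_0,\gamma^*)=(H_b,0)$. On balls shrinking to $(\xi_0,\gamma^*)$, dominated convergence gives $E\sup|D-D(\xi_0,\gamma^*)|\to0$. With the law of large numbers, this yields
$$\sup|\mathbb P_nD-(H_b,0)|=o_p(1) \tag{B.1}$$
on those balls. By (R4), it follows that $\mathbb P_nS_{m_{\hat\gamma}}(\xi_0)=\mathbb P_nS_b+o_p(n^{-1/2})$.

Apply Lemma B.1 and the central limit theorem. Inverting (2.2) gives the variance of $\hat\theta$. Under a correct working model $b=m$, and Lemma 4.1 applies. ∎

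For the kernel estimator, put $\lambda=nh^d$, so that $\sqrt n/\lambda\to0$. Conditioning on $X$ and using (R6), we get
$$\sup_xE|K_h(x-X)RM(Y)|^p\le C\int|K_h|^p\le Ch^{-d(p-1)},\qquad p=1,2,4. \tag{B.2}$$

**Lemma B.2.** *Assume (R5) and (R6), allowing any value of $\int K$. Let $g_n$ be nonrandom functions with $|g_n(x,y)|\le CM(y)$.*

*(i) The means $\bar g_n$ are uniformly bounded, and*
$$\|(\hat g_n-\bar g_n)(X_1)\|_4\le C\lambda^{-1/2},\qquad \max_{i\le n}|(\hat g_n-\bar g_n)(X_i)|=o_p(1).$$

*(ii) If $g_n(x_n,y)\to g(x,y)$ whenever $x_n\to x$ in $\mathcal X$, then $\bar g_n(X_1)$ and $\hat g_n(X_1)$ tend to $(\int K)\,g^\circ(X_1)$ in probability.*

*Proof.* (i) Boundedness is (B.2) with $p=1$. Write $(\hat g_n-\bar g_n)(X_1)=n^{-1}\sum_j\zeta_j$, where
$$\zeta_j=K_h(X_1-X_j)R_jg_n(X_1,Y_j)-\bar g_n(X_1).$$
We have $\|\zeta_1\|_4\le Ch^{-d}$. Given $X_1$, the other terms are independent and centred, so (B.2) gives $E|\sum_{j\ge2}\zeta_j|^4\le C(nh^{-3d}+n^2h^{-2d})$. This proves the $L^4$ bound. The fourth moment of the maximum is then at most $Cn/\lambda^2\to0$.

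(ii) Substituting $x=X+ht$, we obtain
$$\int_{\mathcal X}|\bar g_n-K_h*g^\circ|\le\int|K(t)|\,E\big[R\,|g_n(X+ht,Y)-g(X,Y)|\,1\{X+ht\in\mathcal X\}\big]\,dt,$$
which tends to zero by dominated convergence. Also $K_h*g^\circ\to(\int K)g^\circ$ in $L^1$, by continuity of translation in $L^1$. Since $X_1$ has a density, convergence in $L^1(\mathcal X)$ implies convergence in probability at $X_1$. Part (i) transfers the limit to $\hat g_n$. ∎

*Proof of Theorem 5.2.* The estimating function is $\mathbb P_nS(\xi)+\Delta_n(\xi)$, where $\Delta_n=\mathbb P_n\{\rho(\hat m-m)\}$. The term $\mathbb P_nS$ satisfies the hypotheses of Lemma B.1 with $A=H$, by (B.1) without $\gamma$. In view of Lemma 4.1, it suffices to prove
$$\sqrt n\,\Delta_n(\xi_0)=o_p(1),\qquad \sup_{B_n}|\dot\Delta_n|=o_p(1).$$
Note that $|\rho|$ and $|\dot\rho|$ are at most $1+RM(Y)$ on $B$. In particular $E\rho^2<\infty$.

*Step 1: the denominators.* Write $\tilde g$ for the kernel average formed with $|K|$. By Lemma B.2(i), $\max_i\tilde M(X_i)\le C$ w.h.p. This bounds $\hat J(X_i;\xi)$ on $B$, and so makes $\hat w(X_i;\cdot)$ Lipschitz with constant $C$. The same lemma and (R7) give $\min_i\hat w(X_i;\phi_0)\ge c_0-o_p(1)$. Hence w.h.p.
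$$|\hat J(X_i;\xi)|\le C\quad\text{and}\quad\hat w(X_i;\phi)\ge c_0/2\qquad\text{for all } i\le n,\ \xi\in B_n. \tag{B.3}$$
The same bounds hold for $J^\circ$ and $w^\circ$. Indeed, (R6) bounds $J^\circ$ and permits differentiation under the conditional expectation, and $w^\circ(X;\phi_0)\ge c_0$ almost surely by Lemma B.2(ii).

*Step 2: the value at $\xi_0$.* Put
$$m_h=\overline{wa}/\bar w,\qquad g(x,y)=w(x,y)\{a(x,y)-m_h(x)\}/\bar w(x).$$
Then $m_h$ is uniformly bounded, $|g|\le CM$, and $\bar g\equiv0$. Since $\hat g=(\hat m-m_h)\hat w/\bar w$, we have the identity
$$\hat m-m=(m_h-m)+\hat g+\hat g\,\frac{\bar w-\hat w}{\hat w}. \tag{B.4}$$
We bound the contribution of each term to $\sqrt n\,\Delta_n(\xi_0)$.

The first term contributes a normalized sum of independent centred variables. Its second moment is $E\{\rho^2|m_h-m|^2(X)\}$, which tends to zero by Lemma B.2(ii) and dominated convergence.

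The second term contributes $n^{-3/2}\sum_{i,j}T_{ij}$, where $T_{ij}=\rho_iK_h(X_i-X_j)R_jg(X_i,Y_j)$. For $i\ne j$,
$$E(T_{ij}\mid W_i)=\rho_i\,\bar g(X_i)=0,\qquad E(T_{ij}\mid W_j)=0,$$
the latter because $E(\rho_i\mid X_i)=0$. Thus two off-diagonal terms are uncorrelated unless they have the same pair of indices. By (B.2), the off-diagonal part has second moment at most $2n^{-1}E|T_{12}|^2\le C/\lambda$. The diagonal part has $L^1$ norm at most $n^{-1/2}E|T_{11}|\le C\sqrt n/\lambda$.

On the event (B.3), the third term contributes at most $Cn^{-1/2}\sum_i|\rho_i|\,|\hat g(X_i)|\,|(\hat w-\bar w)(X_i)|$. By Hölder's inequality and Lemma B.2(i), this has mean at most
$$C\sqrt n\,\|\rho\|_2\,\|\hat g(X_1)\|_4\,\|(\hat w-\bar w)(X_1)\|_4\le C\sqrt n/\lambda .$$
All these bounds tend to zero.

*Step 3: the derivative.* By the quotient rule, $(\hat m,\partial_\xi\hat m)$ and $(m,\dot m)$ are the values at $\hat J$ and $J^\circ$ of a single map, which is Lipschitz on the range (B.3). So w.h.p.
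$$\sup_{B_n}|\dot\Delta_n|\le\frac Cn\sum_{i=1}^n\{1+R_iM(Y_i)\}\min(e_i,1),\qquad e_i=\sup_{\xi\in B_n}|(\hat J-J^\circ)(X_i;\xi)|. \tag{B.5}$$
With $\omega_n(x,y)=\sup_{B_n}|J(x,y;\xi)-J(x,y;\xi_0)|$, we have
$$e_1\le\tilde\omega_n(X_1)+|(\hat J-J^\circ)(X_1;\xi_0)|+\omega_n^\circ(X_1).$$
The first two terms are $o_p(1)$ by Lemma B.2(ii) and continuity of $J$. The last tends to zero by dominated convergence. The summands in (B.5) are identically distributed, so the mean of its right side tends to zero, again by dominated convergence. ∎

This completes the proofs of the theorems. The two remaining proofs concern their hypotheses.

*Proof of Remark 5.2.* The continuous function $|ES_b(\xi)|$ is bounded away from zero outside each neighbourhood of $\xi_0$. It therefore suffices that the estimating function converge uniformly to $ES_b$. For Theorem 5.1 this is the uniform law of large numbers.

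For Theorem 5.2 we also need $\sup_\Xi|\Delta_n|=o_p(1)$. As in Step 1, w.h.p. the functions $\hat F$, $\bar F$ and $F^\circ$ at all $X_i$ are Lipschitz in $\xi$ with constant $C$. The convergences in probability in Lemma B.2, applied to $F$, thus pass from finite nets to all of $\Xi$. Hence (B.3) holds on $\Xi$. The right side of (B.5), with $e_i=\sup_\Xi|(\hat F-F^\circ)(X_i;\xi)|$, then bounds $\sup_\Xi|\Delta_n|$ and tends to zero. ∎

*Proof of Proposition 5.1.* Let $d=1$ and $Y=X+\varepsilon$, with $\varepsilon$ uniform on $[-1,1]$ and independent of $X$. Let $\pi=\phi\in[\frac14,\frac34]$ with $\phi_0=\frac12$. Take a Gaussian kernel, $h=n^{-1/7}$, and
$$U=\sin x+\psi(x,y)-\theta,\qquad |\theta|\le5.$$
In both examples below, $f$ is bounded and positive on $\mathcal X$, and $\psi\ge0$ vanishes when $|x-y|\le1$. For each fixed $y$, $\psi$ is smooth and bounded in $x$ on an open set containing $\mathcal X$.

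Consequently $S=(-\rho/(1-\phi),\ \sin X-\theta)$. The conditions of MK hold with one derivative, kernel order two and $v=4$. Where they require a correct working model, take $f_1\propto e^{\gamma(y-x)}1\{|y-x|\le1\}$. Conditions (R1)–(R3) and (R5) also hold.

Let $\psi_i$ be the kernel-weighted mean of $\psi(X_i,Y_j)$ over respondents $j$. The only possible root is
$$\hat\phi=\mathbb P_nR,\qquad\hat\theta=\mathbb P_n\sin X+\frac1n\sum_i(1-R_i/\hat\phi)\,\psi_i. \tag{B.6}$$
W.h.p. every factor $|1-R_i/\hat\phi|$ lies in $[\frac13,3]$.

*Without (R7).* Let $f(x)\propto(1+x^2)^{-3/4}$. Let $\psi$ be a smooth function of $x-y$ with values in $[0,1]$, equal to $0$ for $|x-y|\le2$ and to $1$ for $|x-y|\ge3$. Then (R6) holds with constant $M$.

A respondent has $\psi_i\le ne^{-1/(2h^2)}$, because its own weight is $K(0)$ and only points with $|X_i-X_j|>1$ contribute to the numerator. A nonrespondent has $\psi_i\ge0$, with $\psi_i=1$ if no other $X_j$ lies within distance $4$.

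The number of nonrespondents with $|X_i|>n^{3/4}$ is binomial with mean of exact order $n^{5/8}$. Each has conditional probability at most $Cn\cdot n^{-9/8}\to0$ of having a neighbour within distance $4$. By Markov's inequality, w.h.p. at least $cn^{5/8}$ of them have none, for some $c>0$. Hence $\sqrt n(\hat\theta-\theta_0)\ge cn^{1/8}+O_p(1)$.

*Without (R6).* Let $X$ be uniform on $[0,3]$, so that (R7) holds. Take $\psi(x,y)=\chi(x)e^{x/y^2}$ for $y<0$ and $\psi=0$ otherwise. Here $\chi$ is smooth with values in $[0,1]$, equal to $0$ for $x\le1$ and to $1$ for $x\ge2$.

Let $L$ be the largest $Y_j^{-2}$ among respondents with $Y_j<0$, and let $X'>X''$ be the two largest covariates. W.h.p. $L\ge n^{7/4}$, $X'\ge2$ and $X'-X''\ge n^{-5/4}$. The unit at $X'$ then has
$$\psi_i\ge n^{-1}e^{-9/(2h^2)}e^{X'L}\ge n^{-1}e^{\sqrt n-9/(2h^2)}e^{X''L},$$
while every other unit has $\psi_i\le e^{X''L}$. Since $h^{-2}=n^{2/7}$, this one term dominates (B.6), and $|\hat\theta|\to_p\infty$. So w.h.p. there is no root in $\Xi$. ∎

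## Appendix C: Comparison with the proof of Morikawa and Kim

For the bound, MK invoke Proposition A1 of [14], which involves the inverse of an information operator. They add a description of the full-data tangent space and a projection formula, and then transform the resulting score. Here the two displayed identities in the proof of Lemma 4.1 replace those steps. For Theorem 5.1, both proofs use the usual argument for estimating equations.

For the kernel estimator, MK expand around $m$ at a general parameter value, citing the arguments of [10]. Their bandwidth conditions are of the kind used to make both the smoothing bias and the uniform stochastic error $o(n^{-1/4})$. The expansion produces two correction terms, whose values and expected derivatives must then be shown to vanish at the true parameter.

Here the only expansion is the exact identity (B.4), used at $\xi_0$ alone. Because $\bar g\equiv0$, no correction term arises. Because $E(\rho\mid X)=0$, the bias $m_h-m$ needs no rate. Away from $\xi_0$, boundedness and dominated convergence are enough.
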